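# The Price of Distribution in Unsplittable Dispatching

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several dispatchers must each send a batch of jobs to a single server, they risk choosing the same one. Unsplittable Tidal Water Filling (uTWF), due to Goren, Vargaftik and Moses, manages this risk one round at a time. We ask what the best policy is in the long run. We consider $N$ identical servers with known queue lengths, light-tailed batches and service, a mean batch service time of $\tau$ rounds with $N^\gamma\le\tau\le N^{1-\gamma}$, and load $1-\beta/\sqrt\tau$, for fixed $\gamma,\beta>0$. If all dispatchers follow the same rule, the least possible mean wait behind other batches is $(\Phi+o(1))\sqrt\tau$. The constant $\Phi$ is an explicit function of $\beta$ and of the Lorenz curve of the batch sizes. A central dispatcher achieves $o(\sqrt\tau)$. Given the system's parameters, a memoryless policy attains the optimum using only the order of the queues and the size of its own batch. For Poisson batches, it draws a rank from a distribution shaped by a cycloid, and $\Phi$ tends to $\pi/\sqrt2$ as $\beta\to0$, whereas the corresponding constant of uTWF diverges. We also show that dispatcher identifiers remove the $\sqrt\tau$ price below a sharp threshold on the number of dispatchers, and cannot remove it above that threshold.

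## 1 Introduction

Large services receive requests at many entry points, each of which forwards its jobs without consulting the others. Jobs that arrive together often share data and must run on one machine. A poor decision is then expensive: if two dispatchers choose the same server, one entire batch waits for the other.

Goren, Vargaftik and Moses [7] call this *unsplittable dispatching*. They show that optimizing a single round is NP-hard when all batch sizes are given, and they derive uTWF by optimizing a round in which the sizes are equal. They prove that uTWF is stable and find that it performs well in simulations. For splittable jobs, they also measure the *price of distribution*, the loss relative to a central dispatcher.

We ask for this price in the unsplittable case, under the best long-run policy. Optimizing a single round does not answer the question, because each round determines which queues will be short in later ones.

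We determine the price in a many-server heavy-traffic regime. Batches and service have light tails, and a batch takes $\tau$ rounds on average, where $N^\gamma\le\tau\le N^{1-\gamma}$. The load $\rho$ satisfies $(1-\rho)\sqrt\tau\to\beta\in(0,\infty)$. Every policy incurs the same delay, of order $\tau$, from a job's own batch. We study the remaining delay $W$, which is caused by other batches.

**Among policies that treat all dispatchers alike, the optimal wait is $(\Phi+o(1))\sqrt\tau$, for an explicit constant $\Phi$** (Theorem 1). It is attained by a policy that we call *Cycloid Dispatching*, which needs the load, the service rate and the batch-size distribution. Knowing one's own batch size does not reduce the expected wait of the current round. It strictly reduces $\Phi$, however, whenever the limiting size distribution is not constant.

For Poisson batches, we show that uTWF loses a factor of at least order $\sqrt{\log(1/\beta)}$ as $\beta\to0$ (Theorem 2). Finally, we let dispatchers use identifiers. The $\sqrt\tau$ price then has a sharp threshold at $(1-\rho)N$ dispatchers. Far above it, Cycloid Dispatching is asymptotically optimal among all policies without communication (Theorem 3).

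### 1.1 Related Work

Herding on shared, outdated information was studied by Mitzenmacher [14], and Dahlin [5] proposed randomized rules that level the queues in expectation. The policies of [7], and their extension to heterogeneous servers [8], optimize a one-round objective. Zhou, Shroff and Wierman [18] prove heavy-traffic optimality for a family of multi-dispatcher policies. Their system is fixed as the load tends to one, so that limit does not distinguish the costs studied here.

Berenbrink et al. [3] and Los and Sauerwald [13] bound the maximum load when balls are allocated in parallel from a common snapshot. With sequential arrivals and fresh information, waiting can vanish in large systems [4, 11], and You [17] gives recent stationary limits at higher loads. Banerjee et al. [1, 2] obtain diffusion limits for rank-based routing. To our knowledge, no earlier work determines the optimal long-run wait for simultaneous unsplittable batches.

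Routing by size is a classical idea [9]. Xie, Grosof and Scully [16] obtain a heavy-traffic optimal central policy by sending small jobs to short queues. Our policy sorts in the same direction for a different reason: a small batch takes a server out of the nearly idle pool at little risk of a costly collision.

Our proofs use the monotone sorted recursion of Kiefer and Wolfowitz [10], exponential potentials in the style of Peres, Talwar and Wieder [15], and the drift method [6]. The main estimate applies a quadratic drift argument to the distance between two independent copies of the system.

## 2 Model

We use the complete-information model of [7], with $M$ dispatchers and $N$ initially empty FIFO queues. Round $t$ has four phases.

1. **Arrivals.** Dispatcher $m$ receives $a^{(m)}(t)$ jobs. These numbers are independent copies of a variable $A$. A nonempty set of arrivals is a *batch*.
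2. **Dispatching.** Each batch is sent to one server. Server $n$ receives $g_n^{(m)}$ jobs from dispatcher $m$, and $g_n=\sum_m g_n^{(m)}$.
3. **Departures.** We have $Q_n(t+1)=(Q_n(t)+g_n(t)-s_n(t))^+$. The $s_n(t)$ are fresh independent copies of a nonnegative integer variable $s$ with mean $\mu>0$.
4. **Communication.** All dispatchers learn $Q(t+1)$.

**Policies.** A policy is *silent* if each destination is a function of the history, the dispatcher's current batch size, and fresh private coins. The history may contain everything that happened in earlier rounds, as well as a shared random seed.

A silent policy is *uniform* if this function is the same for all dispatchers, as required in [7]. In particular, a uniform policy uses no private labels. A silent policy is *size-blind* if it ignores the current batch size.

**Scaling.** Write
$$\lambda=\mathbb EA,\qquad b=\mathbb E[A\mid A>0],\qquad \tau=\frac b\mu,\qquad \rho=\frac{M\lambda}{N\mu}=1-\varepsilon .$$
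Let $X_N$ have the law of $A/b$ given $A>0$. Throughout, $N\to\infty$ under the following assumptions.

- **(A1)** $N^\gamma\le\tau\le N^{1-\gamma}$ for a fixed $\gamma>0$.
- **(A2)** $\varepsilon\sqrt\tau\to\beta\in(0,\infty)$.
- **(A3)** $X_N$ converges in law to some $X>0$, and $\sup_N\mathbb Ee^{cX_N}<\infty$ for some $c>0$. The law of $s$ is fixed and has a finite exponential moment.

The Poisson arrivals and geometric service simulated in [7] satisfy (A1) and (A3) at these loads when $M=N^\alpha$ with $0<\alpha<1$. In that case $\tau\sim N/M$ and $X=1$.

The mean number of batches per round is $K=\rho N/\tau$. We put $R=N/\sqrt\tau$. Thus $M\ge K\to\infty$, $K=o(R)$, and $\varepsilon N\sim\beta R$. The notation $\tilde O$ hides powers of $\log N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$.

**Waiting.** The *wait* is the mean number of jobs from other batches that a job finds ahead of it, divided by $\mu$:
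$$W=\limsup_{T\to\infty}\frac1T\sum_{t<T}\frac1{\mu M\lambda}\,\mathbb E\sum_n\Big(Q_ng_n+\sum_{m<m'}g_n^{(m)}g_n^{(m')}\Big).\tag{1}$$
By Wald's identity and Lorden's overshoot bound [12], a job in position $k$ needs between $k/\mu$ and $k/\mu+\mathbb Es^2/\mu^2$ rounds in expectation. The mean response time is therefore
$$\frac{\mathbb E[A(A+1)]}{2\lambda\mu}+W+O(1).$$
The first term does not depend on the policy.

## 3 Coordination over Many Rounds

Fix a silent policy and condition on the history. Let $\pi_{mn}$ be the conditional mean of $g_n^{(m)}/\lambda$, so that $\sum_n\pi_{mn}=1$. Let $p_n=\frac1M\sum_m\pi_{mn}$ be server $n$'s share of the jobs. The dispatchers are conditionally independent, so the round contributes
$$W_t=\frac1\mu\sum_np_nQ_n+\frac{\rho N}{M^2}\sum_n\sum_{m<m'}\pi_{mn}\pi_{m'n}\tag{2}$$
to (1). For a uniform policy, this is
$$W_t=\frac1\mu\sum_np_nQ_n+\frac{\rho N}{2}\Big(1-\frac1M\Big)\sum_np_n^2 .\tag{3}$$

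Define the water level $w_a$ by $\sum_n(w_a-Q_n)^+=(M-1)a$. Under uTWF, a batch of size $a$ goes to server $n$ with probability
$$\frac{(w_a-Q_n)^+}{(M-1)a}.\tag{4}$$
This is Definition 2 of [7], rewritten using the proof of Lemma 1 there. The KKT conditions show that (4) with $a=\lambda$ minimizes (3). Hence a size-blind rule is optimal among uniform rules for one round.

Over many rounds, sizes matter. The cost (3) depends on where the *jobs* go, while the supply of short queues depends on where the *batches* go. The two are linked by
$$u(y)=\max\{\mathbb E\sigma(X):\ 0\le\sigma\le1,\ \mathbb E[X\sigma(X)]\le y\},$$
where $\sigma$ ranges over functions. This is the largest fraction of the batches that can carry at most a fraction $y$ of the jobs. It is attained by the smallest batches, so $u$ is the inverse Lorenz curve of $X$.

The function $u$ is continuous and increasing on $[0,1]$, with $u(0)=0$ and $y\le u(y)\le1$. Define $u_N$ from $X_N$ in the same way. By (A3), the quantile functions of $X_N$ converge in $L^1$, and so $u_N\to u$ uniformly.

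The following intuition guides the proofs. Sort the servers by queue length, and send a fraction $G(v)$ of the jobs to the first $vR$ ranks. About $\beta R$ servers are idle. A busy server at rank $vR$ moves down whenever a batch lands below it, which happens at most about $Ku(G(v))$ times per round. It should therefore hold at least $\sqrt\tau\int_\beta^v1/u(G)$ rounds of work. Substituting into (3) suggests minimizing
$$\frac12\int_0^\infty G'(v)^2\,dv+\int_\beta^\infty\frac{1-G(v)}{u(G(v))}\,dv .$$
Balancing the two integrands leads us to define
$$\varphi(y)=\sqrt{\frac{2(1-y)}{u(y)}},\qquad \Phi_u(\beta)=\min_{0\le z\le1}\Big\{\frac{z^2}{2\beta}+\int_z^1\varphi(y)\,dy\Big\}.\tag{5}$$
The minimizer is the unique $z\in(0,1)$ with $z=\beta\varphi(z)$. We write $\Phi_{\rm id}$ for the value obtained with $u(y)=y$.

**Theorem 1.** *Assume (A1)–(A3).*

1. *The optimal wait among uniform policies is $(\Phi_u(\beta)+o(1))\sqrt\tau$.*
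2. *The optimal wait among uniform size-blind policies is $(\Phi_{\rm id}(\beta)+o(1))\sqrt\tau$.*
3. *A central dispatcher achieves $W=o(\sqrt\tau)$ without splitting batches.*

Integration gives
$$\Phi_{\rm id}(\beta)=\sqrt2\arccos\sqrt z-\sqrt{z(1-z)/2},\qquad\text{where } z^3=2\beta^2(1-z).$$
This value increases to $\pi/\sqrt2$ as $\beta\downarrow0$. If $X$ is not constant, then $u(y)>y$ on $(0,1)$, and hence $\Phi_u<\Phi_{\rm id}$. Variability in the batch sizes thus lowers the optimal wait.

## 4 Cycloid Dispatching

We first prove the lower bounds of Theorem 1. Their equality case determines the policy.

### 4.1 The Lower Bound

Fix a silent policy with $W<\infty$. Since $Q_n(t+1)^2\le(Q_n(t)+g_n(t))^2$, we have $\mathbb E\sum_nQ_n(T)^2=O(T)$ for fixed $N$. The expected backlog is therefore $o(T)$, and the average unused service per round tends to $\varepsilon\mu N$.

Write $\langle\cdot\rangle$ for the expectation at a uniformly random round $t<T$. Take $T$ so large that $\langle W_t\rangle\le W+1$ and the average unused service is at most $\varepsilon\mu N+1$.

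Fix $\delta>0$ and let $h=\delta\mu\sqrt\tau$. *Band $k$* is the interval $[kh,(k+1)h)$ of queue lengths. Let $n_k$ be the average number of servers in band $k$. Let $G_k$ be the average share of the jobs sent to bands $0,\dots,k$.

**Lemma 1.** *We have $n_0\le(\beta+\delta+o(1))R$, and $n_k\le(\delta u(G_k)+o(1))R$ for $k\ge1$. For a size-blind policy, $u(G_k)$ may be replaced by $G_k$.*

*Proof.* Let $\sigma(a/b)$ be the probability that a batch of size $a$ goes to bands $0,\dots,k$, averaged over rounds and dispatchers. Then $G_k=\mathbb E[X_N\sigma(X_N)]$. These bands thus receive $K\,\mathbb E\sigma(X_N)\le Ku_N(G_k)$ batches per round on average. For a size-blind policy $\sigma$ is constant, and the number is $KG_k$.

For $k\ge1$, put $d=\tau^{1/4}$ and give a queue of length $q$ the potential
$$\min\{(q-kh+d)^+,\ h+d\}.$$
The potential can rise only when a server in bands $0,\dots,k$ receives a batch, and then by at most $h+d$. If a server in band $k$ receives no batch, its potential falls by at least $\min(s_n,d)$. The total potential starts at zero and stays nonnegative. Hence
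$$(n_k-K)\,\mathbb E\min(s,d)\le(h+d)Ku_N(G_k),$$
which gives the bound on $n_k$.

For band 0, use the potential $\min(q,h)$. If a server in this band receives no batch, its potential falls by exactly the service it uses. Hence $\mu(n_0-K)-(\varepsilon\mu N+1)\le hK$, which gives the bound on $n_0$. ∎

We now show that every sequence of silent policies with finite wait satisfies
$$\liminf_{N\to\infty}\frac1{\sqrt\tau}\Big\langle\frac1\mu\sum_np_nQ_n+\frac N2\sum_np_n^2\Big\rangle\ge\Phi_u(\beta).\tag{6}$$
Put $\Delta_0=G_0$ and $\Delta_k=G_k-G_{k-1}$. Rounding queue lengths down, and applying Cauchy–Schwarz within each band, gives
$$\Big\langle\sum_np_nQ_n\Big\rangle\ge h\sum_{k\ge1}(1-G_{k-1}),\qquad\Big\langle\sum_np_n^2\Big\rangle\ge\sum_{k\ge0}\frac{\Delta_k^2}{n_k},$$
where $0/0=0$. Pass to a subsequence that attains the lower limit and on which every $G_k$ converges. Keep the same symbols for the limits. By Lemma 1 and Fatou's lemma, the left side of (6) is at least
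$$\Sigma=\frac{G_0^2}{2(\beta+\delta)}+\sum_{k\ge1}\Big(\delta(1-G_{k-1})+\frac{\Delta_k^2}{2\delta u(G_k)}\Big).$$

If $\Sigma>\Phi_u(\beta)$, we are done. Otherwise $G_k\to1$, and $\Delta_k\le\eta:=\sqrt{2\delta\Phi_u(\beta)}$ for all $k\ge1$. Set $u=1$ to the right of 1. By the AM–GM inequality, the $k$th summand is at least
$$\Delta_k\sqrt{\frac{2(1-G_{k-1})}{u(G_k)}}\ \ge\ \int_{G_{k-1}}^{G_k}\sqrt{\frac{2(1-y)}{u(y+\eta)}}\,dy .$$
Consequently,
$$\Sigma\ge\min_{0\le z\le1}\Big\{\frac{z^2}{2(\beta+\delta)}+\int_z^1\sqrt{\frac{2(1-y)}{u(y+\eta)}}\,dy\Big\}.$$
The integrand is at most $\sqrt{2/y}$, so it converges to $\varphi$ in $L^1$ as $\delta\to0$. This proves (6).

Together with (3), this gives the lower bound in part 1 of Theorem 1. The same argument with $u(y)=y$ gives the lower bound in part 2.

### 4.2 The Matching Policy

Let $z$ be the minimizer in (5), and define
$$\psi(y)=\int_0^y\frac{dx}{\varphi(\max\{x,z\})},\qquad v^*=\psi(1)<\infty .$$
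Let $G=\psi^{-1}$, extended by 1 beyond $v^*$. Then $G$ is concave. It has slope $z/\beta$ on $[0,\beta]$, and it satisfies $G'=\varphi(G)$ on $[\beta,v^*]$.

**Definition 1 (Cycloid Dispatching, CD).** Rank the servers by increasing queue length, breaking ties by index. A dispatcher holding $a>0$ jobs draws $\chi$ uniformly from
$$\Big[\ \frac{\mathbb E[A;\,A<a]}{\lambda},\ \ \frac{\mathbb E[A;\,A\le a]}{\lambda}\ \Big]$$
and sends its batch to rank $\lceil R\,\psi(\chi)\rceil$. *Size-blind CD* takes $u(y)=y$ and draws $\chi$ uniformly from $[0,1]$.

When $u(y)=y$, the curved part of the graph of $G$ is
$$v=\text{const}+\frac{\vartheta-\sin\vartheta}{\sqrt8},\qquad G=\frac{1-\cos\vartheta}2 .$$
This is an arc of a cycloid with one axis rescaled.

In both versions, $\chi$ is uniform on $[0,1]$ when batches are weighted by size. The first $r$ ranks therefore receive a fraction $G(r/R)$ of the jobs and a fraction $u_N(G(r/R))$ of the batches. For size-blind CD, read both $u_N$ and $u$ as the identity from here on.

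We analyze CD together with two other rank policies.

- The *central* policy lists a round's batches by dispatcher and sends the $i$th to rank $i$, cyclically if there are more than $N$.
- The *numbered* policy sends dispatcher $m$'s batch to rank $m$. We use it only when $\limsup M/(\varepsilon N)<1$.

Write $Q_{(r)}$ for the $r$th smallest queue length, and $Q[v]=Q_{(\lceil vR\rceil)}$. Appendices A and B prove the next two lemmas.

**Lemma 2.** *Under CD, the central policy or the numbered policy, the sorted queue vector increases in distribution to a stationary vector with finite moments. In stationarity, $\mathbb EQ_{(N)}=\tilde O(b)$, and for each fixed $0<v<\beta$,*
$$\mathbb EQ[v]=\tilde O\big(N^{-\gamma/2}\sqrt\tau\big).$$

**Lemma 3.** *Under CD in stationarity, for each fixed $0<v\le v^*$,*
$$\limsup_{N\to\infty}\frac{\mathbb EQ[v]}{\mu\sqrt\tau}\le q(v):=\int_\beta^{\max\{v,\beta\}}\frac{dx}{u(G(x))}.$$

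*Proof of Theorem 1.* It remains to prove the upper bounds. Under CD, rank $r$ has the fixed share $p_r=G(r/R)-G((r-1)/R)$. By (3), Lemma 2 and Cauchy–Schwarz,
$$\frac W{\sqrt\tau}\le\int_0^{v^*}G'(v)\,\frac{\mathbb EQ[v]}{\mu\sqrt\tau}\,dv+\frac12\int_0^{v^*}G'(v)^2\,dv .$$
Since $Q[v]\le Q[v^*]$, Lemma 3 and the reverse Fatou lemma bound the upper limit of the first integral by
$$\int_0^{v^*}G'q=\int_\beta^{v^*}\frac{1-G}{u(G)}=\frac12\int_\beta^{v^*}G'^2 .$$
Hence
$$\limsup_{N\to\infty}\frac W{\sqrt\tau}\le\frac{z^2}{2\beta}+\int_\beta^{v^*}G'^2=\frac{z^2}{2\beta}+\int_z^1\varphi=\Phi_u(\beta).$$
This proves parts 1 and 2.

Under the central policy, a round has at most $2K=o(R)$ batches w.o.p. They then go to distinct ranks below $\beta R/2$. The other rounds contribute $o(1)$ to $W$, because $\mathbb EQ_{(N)}$ and the moments of the arrivals are polynomial in $N$. Part 3 now follows from Lemma 2. ∎

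### 4.3 CD vs Tidal Water Filling

The probabilities (4) grow only linearly as a queue drains. To keep servers from idling, uTWF must therefore maintain a high water level, and a high level forces a long wait. In contrast, the constant of CD is at most $\pi/\sqrt2$ for every $\beta$.

**Theorem 2.** *Assume (A1)–(A3), with $A$ Poisson and $\beta<1$. Under uTWF,*
$$\liminf_{N\to\infty}\frac W{\sqrt\tau}\ge\frac1{48}\sqrt{\log(1/\beta)}.$$

*Proof.* Call the right side $C$, and suppose that $W<C\sqrt\tau$ along a subsequence. Here $\lambda\sim b$ and $M\sim N/\tau$. Write $w=w_\lambda$. The minimum of (3) equals $\sum_np_n(Q_n+w)/(2\mu)$ at the minimizing $p$, so $W_t\ge w(t)/(2\mu)$.

Put $L=8C\mu\sqrt\tau$ and $\ell=\lceil2L/\mu\rceil$. Choose $t$ uniformly from a sufficiently long horizon. By Markov's inequality, $w(t)\le L$ and $w(t+\ell)\le L$ both hold with probability at least $1/2-o(1)$. W.o.p., every server is offered between $L$ and $3L$ units of service during these $\ell$ rounds. Let $\mathcal E$ be the intersection of these events. On $\mathcal E$ we have $Q_n(t+j)\le Q_n(t+\ell)+3L$ for all $n$ and $0\le j\le\ell$, and hence $w(t+j)\le4L$.

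The map $a\mapsto w_a$ is nonnegative, increasing and concave. Thus $w_a/a\le2w/\lambda$ for all $a\ge\lambda/2$. Whenever $w\le4L$, a given server therefore receives a batch with conditional probability at most
$$\frac{8LM}{(M-1)\lambda}+M\Pr(A<\lambda/2)\le\kappa:=\frac{9L}\lambda$$
for large $N$.

Let $Z_j$ count the servers with $Q_n(t)\le L$ that receive no batch in the first $j$ of the $\ell$ rounds. On $\mathcal E$, the definition of $w$ gives
$$Z_0\ge\frac{(M-1)\lambda}L=(1-o(1))\frac R{8C}.$$
Let $\zeta_j$ be $Z_{j+1}$ minus its conditional mean given the history at time $t+j$. One dispatcher can change $Z_{j+1}$ by at most one, so $\mathbb E\zeta_j^2\le M$ by the Efron–Stein inequality. On $\mathcal E$,
$$Z_\ell\ge(1-\kappa)^\ell Z_0+\sum_{j<\ell}(1-\kappa)^{\ell-1-j}\zeta_j .$$
The sum has mean zero and variance at most $\ell M=O(R)$, so it is $o(R)$ with probability $1-o(1)$. Moreover, $(1-\kappa)^\ell\to e^{-1152C^2}=\sqrt\beta$.

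On $\mathcal E$, all servers counted by $Z_\ell$ are empty at time $t+\ell$. The average number of empty servers is thus at least $(1-o(1))R\sqrt\beta/(16C)$. Lemma 1 bounds it by $(\beta+\delta+o(1))R$ for every $\delta>0$. Hence $16C\sqrt\beta\ge1$, which says that $\beta\log(1/\beta)\ge9$. This is impossible. ∎

## 5 Enhancing Performance with Identifiers

We now drop uniformity. Dispatchers with identifiers can avoid all collisions by reserving one rank each. This removes the price if there are enough idle servers to go around.

**Theorem 3.** *Assume (A1)–(A3), and let $M/(\varepsilon N)\to\nu\in[0,\infty]$.*

1. *If $\nu<1$, the numbered policy has $W=o(\sqrt\tau)$.*
2. *If $\nu>1$, every sequence of silent policies has $W=\Omega(\sqrt\tau)$, and*
$$\liminf_{N\to\infty}\frac W{\sqrt\tau}\ge\Phi_u(\beta)-\frac1{2\beta\nu}.$$

*In particular, if $\nu=\infty$, then CD is asymptotically optimal among all silent policies.*

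*Proof.* The numbered policy has no collisions, so $W\le\mathbb EQ_{(M)}/\mu$. Since $M\le vR$ for some fixed $v<\beta$ and all large $N$, Lemma 2 gives part 1.

For part 2, note that $\sum_{m,n}\pi_{mn}^2\le M$. The second term of (2) is thus at least $\frac{\rho N}2\sum_np_n^2-\frac N{2M}$. The displayed bound follows from (6), since $N/(M\sqrt\tau)\to1/(\beta\nu)$. This also settles the case $\nu=\infty$.

For $1<\nu<\infty$, use the inequality
$$\sum_{m<m'}\pi_{mn}\pi_{m'n}\ge\sum_m\pi_{mn}-1 .$$
It holds at the vertices of $[0,1]^M$, and hence everywhere by multilinearity. Summing it over the servers in band 0 gives
$$W+1\ge\delta\sqrt\tau\,(1-G_0)+\frac{\rho N}M\Big(G_0-\frac{n_0}M\Big)^+ .$$
Take $\delta<\beta(\nu-1)$. Lemma 1 then gives $\limsup n_0/M<1$. Whatever the value of $G_0$, one of the two terms is $\Omega(\sqrt\tau)$. ∎

## 6 Discussion

In the regime studied here, the price of distribution comes from balancing collisions against queueing behind nearly finished batches. The best balance depends on how today's batches change tomorrow's supply of short queues, which a one-round objective does not capture.

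Our results are asymptotic. They do not cover a fixed number of dispatchers, bounded $\tau$, or heavy-tailed batches. The constant in Theorem 2 is not optimized, and the theorem does not show a gap at moderate $\beta$. We also leave open the exact constant with identifiers for $1<\nu<\infty$.

Unlike uTWF, CD needs the system's parameters. It would be useful to know whether they can be learned without changing the constant, and how accurately the ranks must be known.

## Appendix A: Rank Policies in Steady State

This appendix proves Lemma 2. In both appendices, $N$ is large and vectors are indexed by rank. Thus $Q_1\le\dots\le Q_N$, and $g_r$ is the number of jobs sent to rank $r$. The vector $g$ is i.i.d. across rounds and independent of the current $Q$. Put $\bar g_r=\mathbb Eg_r$, $B=b\log^2N$ and $D=B\log^2N$.

### A.1 Three properties

Each of the rank policies satisfies the following.

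- **(P1)** $\bar g_r$ is nonincreasing in $r$, and the terms with $\bar g_r<4\mu$ sum to $o(N)$.
- **(P2)** $\max_r\mathbb Ee^{c'g_r/b}=O(1)$ for some constant $c'>0$.
- **(P3)** Uniformly over thresholds $x_r$, the count $\#\{r:g_r>x_r\}$ is w.o.p. within $\sqrt K\log N$ of its mean.

For (P1), monotonicity follows from the concavity of $G$ under CD, and it is immediate for the other policies. In each case, all but $o(1)$ jobs in expectation go to the first $O(R)=o(N)$ ranks.

For the numbered policy, (P2) follows from (A3). For the central policy, $g_r$ consists of at most $1+J/N$ batches, where the number $J$ of batches is binomial with mean $K\le N$. This gives (P2).

For CD we have $\bar g_r=O(N/R)=O(\sqrt\tau)$. Use independence across dispatchers, and split the batch sizes at $C_1b\log N$ with $C_1=4/c$. Since $e^x-1\le xe^x$,
$$\log\mathbb Ee^{c'g_r/b}\le c'N^{c'C_1}\,\frac{\bar g_r}b+K\,\mathbb E\big[e^{c'X_N};\,X_N>C_1\log N\big].$$
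Both terms are $O(1)$ when $c'=\min\{c/2,\gamma/(2C_1)\}$.

Under the numbered policy, the count in (P3) is a sum of independent indicators with total variance at most $K$, so Bernstein's inequality applies. For the other policies, condition on $J$. The count is then a function of $J$ independent batches, each of which can change it by at most one. Its conditional mean is 1-Lipschitz in $J$. McDiarmid's inequality and a Chernoff bound for $J$ give (P3).

By (P2) and (A3), w.o.p. $\max_rg_r\le B$ and $\max_rs_r\le\log^2N$. Moreover,
$$\mathbb E\big[g_r^2e^{g_r/B}\big]\le eB\bar g_r+1 .\tag{7}$$

### A.2 Stationarity and the range of the queues

For fixed $N$ and sufficiently small $\eta>0$, (P1) and Chebyshev's sum inequality give
$$\mathbb E\Big[\sum_re^{\eta Q_r(t+1)}\Bigm|Q(t)=Q\Big]\le N+\sum_re^{\eta Q_r}\big(1+\eta(\bar g_r-\mu)+O_N(\eta^2)\big)\le N+\Big(1-\frac{\eta\varepsilon\mu}2\Big)\sum_re^{\eta Q_r}.$$
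An exponential moment therefore stays bounded in time. The update of the sorted vector is monotone. Starting from zero, its law increases to a stationary law with finite moments.

We next bound the range. Put $\theta=1/(100B)$ and
$$\Psi=\sum_{i,j}e^{\theta(Q_i-Q_j)}=\sum_{i,j}\cosh\big(\theta(Q_i-Q_j)\big).$$
Truncating queues at zero does not increase $\Psi$. Let $x=\theta(g_i-s_i-g_j+s_j)$, so that $|x|\le2\theta\max\{g_i,g_j,s_i,s_j\}$. The inequality $e^x\le1+x+x^2e^{|x|}$ and (7) yield
$$\mathbb Ee^x\le1+\theta\big(\tfrac98\bar g_i-\tfrac78\bar g_j+o(1)\big).$$
Consequently,
$$\mathbb E[\Psi(t+1)\mid Q(t)]\le\Psi(t)\Big(1+\theta\big(\tfrac98g^+-\tfrac78g^-+o(1)\big)\Big),\tag{8}$$
where $g^\pm$ is the average of the $\bar g_r$ with weights proportional to $e^{\pm\theta Q_r}$. Chebyshev's sum inequality gives $g^+\le\rho\mu\le g^-$.

Let $k$ be the last rank with $\bar g_k\ge4\mu$. By (P1), $1\le k\le N/4$. If $\Psi>N^6$, then $\theta(Q_N-Q_1)>4\log N$, and one of two cases holds.

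- **$\theta(Q_k-Q_1)\ge2\log N$.** Ranks above $k$ carry at most $1/N$ of the weight in $g^-$. Hence $g^-\ge4\mu-o(1)$.
- **$\theta(Q_N-Q_k)\ge2\log N$.** Ranks up to $k$ contribute at most $\mu/N$ to $g^+$. By Chebyshev's sum inequality, the other ranks contribute at most the plain average of their $\bar g_r$, which is $o(1)$ by (P1). Hence $g^+=o(1)$.

In both cases the coefficient of $\theta$ in (8) is at most $-\mu/2$. In every state it is at most $\mu/2$. Therefore
$$\mathbb E\Psi(t+1)\le(1-\theta\mu/2)\,\mathbb E\Psi(t)+\theta\mu N^6 .$$
It follows that $\mathbb E\Psi\le2N^6$ at all times, and hence in stationarity. Since $\theta D=(\log^2N)/100$, we obtain
$$\mathbb E(Q_N-Q_1-D)^+=o(1).\tag{9}$$

### A.3 The lowest ranks are nearly empty

For a random vector $Z$, write $\operatorname{Var}Z=\sum_r\operatorname{Var}Z_r$. Let $Z,\tilde Z$ be copies of a state and $\xi,\xi'$ copies of an input, with all four independent. For a square-integrable update $F$, the law of total variance gives
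$$\operatorname{Var}F(Z,\xi)=\tfrac12\,\mathbb E\|F(Z,\xi)-F(\tilde Z,\xi)\|^2+V,\tag{10}$$
where
$$V=\operatorname{Var}\mathbb E[F(Z,\xi)\mid\xi]=\sum_r\mathbb E\Big[\big(F_r(Z,\xi)-F_r(Z,\xi')\big)\big(F_r(\tilde Z,\xi)-\tilde Z_r\big)\Big].$$
Subtracting $\tilde Z_r$ is harmless because the first factor has mean zero and is independent of $\tilde Z$.

We apply (10) to each half of a stationary round. Recall that sorting two vectors does not increase their Euclidean distance. In both applications, each factor in $V$ is bounded by the largest input coordinate. Events of probability $N^{-\omega(1)}$ therefore contribute $o(1)$ to $V$.

**Arrivals.** Let $F(Q,g)=\operatorname{sort}(Q+g)$ and $Y=F(Q,g)$. By (10),
$$\operatorname{Var}Y\le\operatorname{Var}Q+V_1.\tag{11}$$
Put $Y'=F(Q,g')$ and $\Lambda=\lceil2\sqrt K\log N\rceil$. We claim that w.o.p., for every integer $x$, the numbers of coordinates above $x$ in $Y$ and in $Y'$ differ by at most $\Lambda$. Indeed, when $g,g'\le B$, the two counts can differ only for $x\in\bigcup_r[Q_r,Q_r+B]$. Condition on $Q$, and apply (P3) at each of these polynomially many levels.

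Extend $Y'$ by $Y'_1-B$ at indices below 1 and by $Y'_N+B$ at indices above $N$. The claim implies that w.o.p. $Y'_{r-\Lambda}\le Y_r\le Y'_{r+\Lambda}$ for all $r$. Hence
$$|Y_r-Y'_r|\le\Gamma_r:=Y'_{r+\Lambda}-Y'_{r-\Lambda}.$$

The variable $\Gamma_r$ is independent of the second factor in $V_1$, which is $F_r(\tilde Q,g)-\tilde Q_r$. That factor is nonnegative. Its mean is $\mathbb EY_r-\mathbb EQ_r$, which by stationarity is at most $\mathbb E\max_ns_n=O(\log N)$. Telescoping gives $\sum_r\Gamma_r\le2\Lambda(Y'_N-Y'_1+2B)$. By (9),
$$V_1=\tilde O(b\sqrt K)=\tilde O(\sqrt{bN}).$$

**Departures.** Index the i.i.d. services by rank in $Y$, and let $F(Y,s)=\operatorname{sort}((Y-s)^+)$. This vector has the law of $Q$. Let $U_r=(s_r-Y_r)^+$ be the unused service, and let $\tilde U_r=(s_r-\tilde Y_r)^+$. For all real $x$ and $\tilde x$,
$$(x^+-\tilde x^+)^2\le(x-\tilde x)^2-2(x^+\tilde x^-+\tilde x^+x^-).$$
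Thus (10) gives
$$\operatorname{Var}Q\le\operatorname{Var}Y-2\sum_r\mathbb E\big[(Y_r-s_r)^+\tilde U_r\big]+V_2.\tag{12}$$

To bound $V_2$, let $C_x=\#\{r:Y_r-s_r>x\}$ for integers $x\ge0$, and define $C'_x$ using $s'$. Then
$$\|F(Y,s)-F(Y,s')\|_1=\sum_x|C_x-C'_x|,\qquad\sum_x\operatorname{Var}(C_x\mid Y)\le N\sum_{j\ge1}\Pr(s\ge j)=N\mu .$$
When all services are at most $\log^2N$, only levels in $[Y_1-\log^2N,\,Y_N]$ contribute to the first sum. On the same event, the second factor in $V_2$ is at most $\log^2N$ in absolute value. Cauchy–Schwarz and (9) now give $V_2=\tilde O(\sqrt{bN})$.

**Combining the two halves.** Add (11) and (12), and use $(Y_r-s_r)^+\ge Y_r-s_r$. Since $Y_r$ is independent of $\tilde U_r$,
$$\sum_r\mathbb EY_r\,\mathbb EU_r\le\frac{V_1+V_2}2+\sum_r\mathbb E[s_rU_r].$$
Stationarity gives $\sum_r\mathbb EU_r=\varepsilon\mu N$, so the last sum is $\tilde O(\varepsilon N)$. Also, $0\le\mathbb EU_r\le\mu$ and $\mathbb EY_r\ge\mathbb EQ_r$, and $\mathbb EQ_r$ is nondecreasing in $r$. The left side is therefore at least $\mu\sum_{r\le\varepsilon N}\mathbb EQ_r$. Hence
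$$\sum_{r\le\varepsilon N}\mathbb EQ_r=\tilde O\big(\sqrt{bN}+\varepsilon N\big).$$

For $v<\beta$, this sum has $\Omega(R)$ terms that are at least $\mathbb EQ[v]$. By (A1),
$$\mathbb EQ[v]=\tilde O\big(\tau/\sqrt N+1\big)=\tilde O\big(N^{-\gamma/2}\sqrt\tau\big).$$
Together with (9), this also gives $\mathbb EQ_N=\tilde O(b)$ and proves Lemma 2. ∎

## Appendix B: The Higher Ranks

This appendix proves Lemma 3. The case $v<\beta$ follows from Lemma 2. Put $S=u\circ G$.

**One step.** Fix $0<v'<v\le v^*$ and $h>(v-v')/S(v')$. We show that for some $\delta>0$, uniformly over $0\le x\le\delta b/2$,
$$\Pr\big(Q[v]>x+h\mu\sqrt\tau\big)\le\Pr\big(Q[v']>x\big)+N^{-\omega(1)}.\tag{13}$$
Since $X>0$, we can choose $0<h'<h$ and $\delta>0$ with
$$h'\big(S(v')-\Pr(X\le\delta)\big)>v-v'.$$
Put $r=\lceil vR\rceil$, $r'=\lceil v'R\rceil$, $\ell=\lceil h'\sqrt\tau\rceil$ and $d=\tau^{1/3}$. Run the stationary system for $\ell$ rounds. The following two events hold w.o.p.

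(i) The service offered to each server, over each subinterval of these rounds, is within $d$ of its mean. This follows from Bernstein's inequality and a union bound.

(ii) The number $Z$ of pairs consisting of a round and a rank $i\le r'$ with $g_i>\delta b$ exceeds $r-r'$.

To see (ii), let $\alpha_i$ be the mean number of batches larger than $\delta b$ sent to rank $i$ in a round. Then $\alpha_i\le\bar g_i/(\delta b)=o(1)$, so
$$\Pr(g_i>\delta b)\ge1-e^{-\alpha_i}=(1-o(1))\alpha_i .$$
Moreover, $\sum_{i\le r'}\alpha_i\ge K\big(S(v')-\Pr(X\le\delta)-o(1)\big)$, and $\ell K\sim h'R$. Applying (P3) in each round gives (ii).

Suppose that (i) and (ii) hold, that $Q_r(0)>x+h\mu\sqrt\tau$, and that $Q_{r'}(\ell)\le x$. Consider the barrier $x_j=x+\mu(\ell-j)+d$ for $0\le j\le\ell$. Event (i) has three consequences.

- The $r'$ servers that are lowest at time $\ell$ are never above the barrier. Hence the first $r'$ ranks are at or below it at every time.
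- A server of initial rank at least $r$ is always above the barrier, because $h\mu\sqrt\tau>\mu\ell+2d$.
- A server that receives more than $\delta b$ jobs in a round stays above the barrier afterwards, because $\delta b/2>2(\mu\ell+d)$.

The $Z$ pairs therefore involve $Z$ distinct servers, none of which is among the final lowest $r'$. All of these $Z+r'$ servers had initial rank below $r$. This contradicts (ii), and (13) follows by stationarity.

**Summing the steps.** Fix $v\in[\beta,v^*]$ and $H>q(v)$. The function $S$ is continuous and positive on $(0,v^*]$. We can therefore choose $0<v_0<\beta$ and a finite partition $v_0<v_1<\dots<v_k=v$ with
$$\sum_{i=1}^k\frac{v_i-v_{i-1}}{S(v_{i-1})}<H .$$
Iterating (13), we find a $\delta>0$ such that for all $0\le x\le\delta b/4$,
$$\Pr\big(Q[v]>x+H\mu\sqrt\tau\big)\le\Pr\big(Q[v_0]>x\big)+N^{-\omega(1)}.$$
For $\delta b/4<x\le D$, monotonicity and Markov's inequality bound the left side by $4\,\mathbb EQ[v_0]/(\delta b)+N^{-\omega(1)}$. Its integral over $x>D$ is at most $\mathbb E(Q_N-D)^+$, which is at most $\mathbb EQ_1+o(1)$ by (9). Integrating over all $x\ge0$ gives
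$$\mathbb EQ[v]\le H\mu\sqrt\tau+\Big(2+\frac{4D}{\delta b}\Big)\mathbb EQ[v_0]+o(1).$$
Since $D/b=\log^4N$, Lemma 2 makes the middle term $o(\sqrt\tau)$. Letting $H\downarrow q(v)$ proves Lemma 3. ∎
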